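# Robust Principal Component Analysis: The Exact Cost of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul, Chakraborty and Das bounded the excess risk of median of means PCA in a Hilbert space, assuming a finite fourth moment $\mu_4$ and a minority of arbitrary outliers. We sharpen their theorem in two ways. First, for $n$ inliers, $m$ outliers and rank $d$ with $d\ll m\le n$, the minimax expected excess risk is $(\frac12+o(1))\sqrt{\mu_4m/n}$, and a randomized polynomial-time algorithm attains it. Second, we determine the minimax rate when $D\ge d$ components may be used to compete with the best $d$. The rate holds for every moment of order $q>2$, at high confidence, and with no limit on the number of outliers. The extra components reduce the effective number of outliers from $m$ to $md/D$. For $q>4$ they also give rates faster than $n^{-1/2}$ without an eigengap. An estimator computed from two eigendecompositions attains all these rates without knowing $q$ or the scale of the data.

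## 1 Introduction

Principal component analysis (PCA) seeks a subspace $V$ of a real separable Hilbert space $\mathcal H$ that makes the reconstruction error $\xi_V(x)=\|x-\Pi_Vx\|^2$ small on average under a distribution $P$. Write $\mathcal V_d$ for the set of $d$-dimensional subspaces. The excess risk of $V$ is
$$\mathfrak R(V)=P\xi_V-\min_{U\in\mathcal V_d}P\xi_U .$$

Suppose that $N$ observations consist of i.i.d. inliers, indexed by $\mathcal I$, and arbitrary outliers, indexed by $\mathcal O$. Let $\mu_q=\int\|x\|^q\,dP$. The main result of Paul, Chakraborty and Das [1, Theorem 3] concerns the global minimizer $\hat V_d$ of a median of $L$ block means, where $(2+\eta)|\mathcal O|<L<N$. With probability at least $1-2e^{-c_\eta L}$,
$$\mathfrak R(\hat V_d)\le C_\eta\sqrt{\mu_4}\left(\sqrt{\frac LN}+\frac{\sqrt{d|\mathcal I|}}{N}\right),\qquad C_\eta>64. \tag{1}$$
This bound tends to zero only if $|\mathcal O|=o(N)$, and the algorithm in [1] is not shown to find $\hat V_d$.

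We ask how much of the cost in (1) is unavoidable. Let $m$ bound the number of outliers, and put $n=N-m$. Our contributions are the following.

- **The exact constant.** Given $\mu_4$, or an upper bound used in its place, a randomized polynomial-time algorithm returns a $d$-dimensional subspace with
$$\mathbb E\,\mathfrak R\le\sqrt{\mu_4}\left(\frac{1+\varepsilon}2\sqrt{\frac mn}+\sqrt{\frac dn}\right)$$
for any chosen $\varepsilon>0$. No estimator improves the constant $1/2$. The corresponding coefficient in (1) exceeds $90$. See Theorem 5 and Corollary 2, which also cover other moments and output dimensions.

- **A better rate from extra components.** Allow an output of dimension $D\ge d$, and put $h=(d+\log(1/\delta))/n$ and $\gamma=1-d/D$. With probability $1-\delta$, a deterministic estimator has excess risk at most $Cq\,\mu_q^{2/q}\Psi_q$, where $q>2$ is arbitrary and
$$\Psi_q=\min\left\{1,\ \Big(\frac dD\cdot\frac mn\Big)^{1-2/q}+\frac{h^{1-2/q}}{(\gamma\vee\sqrt h)^{(1-4/q)_+}}\right\}. \tag{2}$$
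The case $q=4$, $D=d$ has the order of (1). The outliers may now be a majority, and the fourth moment may be infinite. For $D\ge2d$, the sampling term is of order $h^{1-2/q}$ for every $q$. See Theorem 3 and Corollary 1.

- **Matching lower bounds.** The rate (2) is minimax jointly in $n,m,d,D$ and $\delta$, with no logarithmic gap (Theorem 4).

Section 2 defines the estimators, Section 3 contains the results and proofs, and Section 4 concludes. We report no experiments.

**Notations:** For operators, $\langle A,B\rangle=\operatorname{tr}(A^*B)$. The eigenvalues of $A\succeq0$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\Lambda_k(A)=\sum_{j\le k}\lambda_j(A)$. Projectors are orthogonal, and $Q^\perp=I-Q$. For real $k>0$, let $\mathcal F_k=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le k\}$. The letters $C,C',c_0$ denote positive absolute constants, and $C_q$ depends only on $q$.

### 1.1 Related Works

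The closest general result is the uniform bound for trimmed means of Oliveira and Resende [2, Theorem 3.1]. Applied to $\{\xi_V\}$ with a small outlier fraction, it leads to the order of (2) for $D=d$, with a large constant and through a nonconvex minimization. We do not claim that order as new. To our knowledge, the exact constant and the minimax rates for $D>d$ are new. A remark in Section 3.6 shows that no bound valid in the contamination model of [2] can contain the factor $d/D$.

Other robust guarantees for PCA use geometric medians [3] or localized min-max median of means [4]. Under equivalence of directional moments, there are optimal covariance estimators [5, 6] and efficient PCA algorithms [7]. Without outliers, fast rates in terms of the spectrum appear in [8, 9, 10]. These results can be sharper than ours when their additional structure is present.

Outputs of larger rank appear in work on finite point sets. Steinhardt, Charikar and Valiant [11] use rank $15d$ for a constant-factor approximation in operator norm under a resilience condition. The algorithms in [12, 13] approximate the error that remains after some points are discarded. Here the population risk is compared with the optimum with leading constant one, and no part of $P$ is discarded.

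We borrow several ideas. Spherical PCA is due to Locantore et al. [14], and setting aside the leading directions of corrupted data appears in [15]. Reweighting by regret minimization is used in [16], and reweighting by leverage scores in [17]. Our concentration argument combines offset processes [18], localization [19] and Minsker's trace function [20]. The decomposition of the excess risk is as in [9, Lemma 2.6]. Lower bounds from indistinguishable mixtures are standard; see [21].

### 1.2 Motivation and a Proof of Concept Calculation

The factor $d/D$ can already be seen when all points have norm at most one. Let $A$ and $G$ be the sums of $x_i\otimes x_i/n$ over the inliers and over all points, respectively. Let $Q$ project onto the first $D$ eigenvectors of $G$, and put $\lambda=\lambda_D(G)$. Then
$$\Lambda_d(A)-\langle A,Q\rangle\le\min\Big\{d\lambda,\ \frac mn-(D-d)\lambda\Big\}\le\frac dD\cdot\frac mn .$$
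The first bound in the minimum follows from (3) below. The second follows from $\langle A,Q\rangle\ge\Lambda_D(G)-m/n$. If $\lambda$ is small, little is missed. If it is large, the extra components collect inlier variance. The remaining work is to handle unbounded points of unknown scale and to pass to the population risk at no cost in $D$.

## 2 PCA with Extra Components

### 2.1 Problem Setup

We are given $x_1,\dots,x_N\in\mathcal H$, integers $1\le d\le D$ and $0\le m<N$, and $\delta\in(0,1/8]$. Throughout,
$$n=N-m,\quad r=\frac dD,\quad \gamma=1-r,\quad \ell=\log\frac1\delta,\quad h=\frac{d+\ell}n,\quad u=h+\frac{rm}n .$$
An estimator returns a subspace of dimension at most $D$. The case $D=d$ is the problem of [1].

Ties are broken by any fixed rule. Eigenvectors with eigenvalue zero may be left out of an output, since the analysis can take them in an auxiliary space orthogonal to $\mathcal H$.

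### 2.2 Optimization

The first estimator uses only the directions of the longest observations.

**Algorithm 1 (Split PCA).**

1. Put $K=m+\lceil8nu\rceil$, $s=\lfloor(D-d)/2\rfloor$ and $D'=D-s$. Let $H$ index the $\min\{K,N\}$ points of largest norm.
2. Put $\theta_i=x_i/\|x_i\|$, with $\theta_i=0$ if $x_i=0$. Let $W$ be spanned by the first $s$ eigenvectors of $\sum_{i\in H}\theta_i\otimes\theta_i$.
3. Let $V'$ be spanned by the first $D'$ eigenvectors of $G=\frac1n\sum_{i\notin H}x_i\otimes x_i$.
4. Return $\hat V=W+V'$.

The second estimator attains the exact constant. It requires $m\ge1$, an exponent $q>2$, a positive bound $\mu\ge\mu_q$ and an accuracy $\varepsilon\in(0,1]$. With $p=q/2$, define
$$\kappa_q(r)=\max_{0<\pi<r}\Big(1-\frac\pi r\Big)\Big(\frac\pi{1-\pi}\Big)^{1-2/q},\qquad R=\kappa_q(r)\,\mu^{2/q}\Big(\frac mn\Big)^{1-2/q},$$
$$c=\frac R{p\mu},\qquad b=\Big(1-\frac1p\Big)\frac{Rn}m,\qquad \tau_0=c^{-1/(p-1)},\qquad B_0=2\tau_0+b .$$
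Then $c\mu+bm/n=R$. Also $\kappa_4(1)=1/2$ and $\kappa_4(r)\le\sqrt r/2$.

**Algorithm 2 (Reweighted PCA).** Put $z_i=x_i\mathbf 1\{\|x_i\|^2\le\tau_0\}$, $a_i=\|z_i\|^2$ and $\pi_i=1$. For $t=1,\dots,T$, where $T=\lceil(NB_0/(\varepsilon nR))^2\rceil$, do the following.

1. Set $w_i=\min\{1,\pi_i/r\}$. Compute the first $D$ eigenpairs $(g_j,v_j)$ of $\sum_iw_iz_i\otimes z_i$, and let $V_t=\operatorname{span}(v_1,\dots,v_D)$.
2. Set $l_i=\sum_{j\le D}(g_D/g_j)\langle z_i,v_j\rangle^2$, or $l_i=0$ if $g_D=0$.
3. Set $\phi_i=(1-w_i)a_i-l_i-ca_i^p+b$. Replace $\pi_i$ by the projection of $\pi_i+\phi_i/(B_0\sqrt T)$ onto $[0,1]$.

Return $\tilde V$, drawn uniformly from $V_1,\dots,V_T$.

### 2.3 Time Complexity

Both algorithms need only the Gram matrix. Algorithm 1 uses two eigendecompositions of order at most $N$, and Algorithm 2 uses $T$ of them. The choice $\pi=r/2$ gives $\kappa_q(r)\ge\frac12(r/2)^{1-1/p}$. Hence $\tau_0\le C_qRn/(rm)$ and $T\le C_q(N/(\varepsilon rm))^2$.

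## 3 Theoretical Properties

### 3.1 Notation and Setup

As in [1], there is a fixed unknown partition $\{1,\dots,N\}=\mathcal I\cup\mathcal O$. We assume the following.

**A1.** The points $\{x_i\}_{i\in\mathcal I}$ are i.i.d. with law $P$, and $|\mathcal O|\le m$.

**A2.** $\mu_2<\infty$.

The outliers may depend on the inliers, and $P$ need not be centered. By relabelling surplus inliers as outliers, we take $|\mathcal I|=n$. Let $P_n$ be the empirical measure of the inliers, $\Sigma=\mathbb E\,x\otimes x$, and $F(t)=P(\|x\|^2>t)$. Then $\mathfrak R(V)=\Lambda_d(\Sigma)-\langle\Sigma,\Pi_V\rangle$.

We use three standard facts. First, for a trace-class operator $A\succeq0$ and a projector $Q$,
$$\Lambda_d(A)\le\Lambda_d(QAQ)+\Lambda_d(Q^\perp AQ^\perp). \tag{3}$$
Indeed, $\Lambda_d$ is subadditive, $A=A^{1/2}QA^{1/2}+A^{1/2}Q^\perp A^{1/2}$, and $BB^*$ has the same nonzero eigenvalues as $B^*B$.

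Second, for independent bounded symmetric random matrices $Z_i$ and a fixed symmetric $Z_0$, iterating [22, Corollary 3.3] gives
$$\mathbb E\operatorname{tr}\exp\Big(Z_0+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(Z_0+\sum_i\log\mathbb Ee^{Z_i}\Big). \tag{4}$$

Third, let $Z=\sup_f(P_n-P)f$ over a separable class with $|f|\le B$ and $Pf^2\le\sigma^2$. Bousquet's inequality [23] implies that, with probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+\sigma\sqrt{2t/n}+3Bt/n. \tag{5}$$

### 3.2 Bounds on the Offset Complexity

To go below $n^{-1/2}$, we replace the Rademacher bound of [1] by one in which a small multiple of the mean is subtracted.

**Theorem 1.** *Let $y_1,\dots,y_n$ be i.i.d. copies of $y$, where $\|y\|^2\le a$ and $\mathbb P(y\ne0)\le p_0$. Put $\Sigma_y=\mathbb E\,y\otimes y$ and $\Delta_y=\frac1n\sum_iy_i\otimes y_i-\Sigma_y$. For $a,k>0$, $0<\rho\le1$ and either sign,*
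$$\mathbb E\sup_{M\in\mathcal F_k}\langle\pm\Delta_y-\rho\Sigma_y,M\rangle\le\frac{2ak}{\rho n}\log\Big(e+\frac{\rho^2np_0}k\Big).$$

*Proof.* By projecting onto increasing finite-dimensional subspaces and using monotone convergence, we may assume $\dim\mathcal H<\infty$.

Let $Z_i=\pm(\rho/a)\,y_i\otimes y_i$. Since $e^t\le1+t+t^2$ on $[-1,1]$,
$$\log\mathbb Ee^{Z_i}\preceq\mathbb Ee^{Z_i}-I\preceq(\rho/a)(\pm\Sigma_y+\rho\Sigma_y).$$
By (4), the matrix $Y=(\rho n/a)(\pm\Delta_y-\rho\Sigma_y)$ satisfies $\mathbb E\operatorname{tr}(e^Y-I)\le0$. With $\varphi(t)=e^t-1-t$, it follows that
$$\mathbb E\operatorname{tr}\varphi(Y)\le-\mathbb E\operatorname{tr}Y=(\rho^2n/a)\operatorname{tr}\Sigma_y\le\rho^2np_0 .$$

The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. In an eigenbasis of $Y$, the diagonal entries of $M\in\mathcal F_k$ lie in $[0,1]$ and sum to at most $k$. Jensen's inequality therefore gives $k\varphi(\langle Y,M\rangle/k)\le\operatorname{tr}\varphi(Y)$.

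By Jensen's inequality again, $z=\mathbb E\sup_M\langle Y,M\rangle/k\ge0$ satisfies $\varphi(z)\le w:=\rho^2np_0/k$. Thus $z\le\sqrt{2w}$ and $e^z\le1+\sqrt{2w}+w\le(e+w)^2$, which is the claim. ∎

### 3.3 Uniform Concentration Bounds

Fix $\tau>0$, $a\in[0,\tau]$ and $\eta\in(0,1]$. These numbers enter only the analysis. Let $y=x\min\{1,\sqrt\tau/\|x\|\}$, and set
$$\Sigma_\tau=\mathbb E\,y\otimes y,\qquad A=\frac1n\sum_{i\in\mathcal I}y_i\otimes y_i,\qquad\Delta=A-\Sigma_\tau,\qquad\sigma^2=\mathbb E\|y\|^4\mathbf 1\{\|y\|^2>a\},$$
$$\mathcal E=\tau h+\sigma\sqrt h+\frac h\eta\int_0^a\psi(t)\,dt,\qquad\psi(t)=\log\Big(e+\frac{\eta^2F(t)}h\Big).$$
Since $\psi\ge1$, we have $ah/\eta\le\mathcal E$.

**Theorem 2.** *Assume A1–A2 and let $k=9nh$. Let $\Pi$ project onto a fixed set of at most $k$ orthonormal eigenvectors of $\Sigma_\tau$. With probability at least $1-2\delta^2$, for all $M\in\mathcal F_k$ and all $B$ with $\|B\|_{\rm op}\le1$,*
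$$|\langle\Delta,M\rangle|\le\frac\eta{12}\langle\Sigma_\tau,M\rangle+C\mathcal E,\qquad|\langle\Delta,\Pi B\rangle|\le\frac\eta{12}\|\Sigma_\tau^{1/2}\Pi B\|_{HS}^2+C\mathcal E .$$

*Proof.* Put $\rho=\eta/48$. We treat two classes of operators $J$. The first consists of $J=\pm M$, with $v(J)=\langle\Sigma_\tau,M\rangle$. The second consists of $J=\Pi B$, with $v(J)=\|\Sigma_\tau^{1/2}J\|_{HS}^2$. Both classes are symmetric and star-shaped about zero, and in both
$$\|J\|_{\rm op}\le1,\quad\|J\|_{HS}^2\le k,\quad\mathbb E\|J^*y\|^2\le v(J),\quad v(tJ)\le t\,v(J)\ \ (0\le t\le1).$$
We first show that, for each class,
$$\mathbb E\sup_J\big(\langle\Delta,J\rangle-\rho v(J)\big)\le C\mathcal E. \tag{6}$$
Write $\Delta=\Delta^>+\Delta^\le$, according to whether $\|y\|^2>a$. The contribution of $\Delta^>$ is at most $\sqrt k\,\mathbb E\|\Delta^>\|_{HS}\le3\sigma\sqrt h$.

For the first class, divide $\Delta^\le$ into the layers $a_{j+1}<\|y\|^2\le a_j$, where $a_j=2^{-j}a$. The second-moment operators of the layers sum to at most $\Sigma_\tau$. Apply Theorem 1 to each layer and each sign. Since $\psi$ is nonincreasing, the total contribution is at most
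$$\frac{4k}{\rho n}\sum_{j\ge0}a_j\psi(a_{j+1})\le\frac{16k}{\rho n}\int_0^a\psi(t)\,dt\le C\mathcal E .$$

For the second class, let $(\lambda_j,e_j)$ be the eigenpairs defining $\Pi$. Those with $\lambda_j=0$ contribute nothing. Summing over the others,
$$\langle\Delta^\le,\Pi B\rangle-\rho v(\Pi B)=\sum_j\Big(\langle\Delta^\le e_j,B^*e_j\rangle-\rho\lambda_j\|B^*e_j\|^2\Big)\le\sum_j\frac{\|\Delta^\le e_j\|^2}{4\rho\lambda_j}.$$
As $\mathbb E\|\Delta^\le e_j\|^2\le a\lambda_j/n$, the expectation is at most $ka/(4\rho n)\le C\mathcal E$. This proves (6).

Now let $Z_w=\sup\{\langle\Delta,J\rangle:v(J)\le w\}$. The functions $\langle y,Jy\rangle$ involved are bounded by $\tau$ and have second moments at most $aw+\sigma^2$. By (5) with $t=2\ell$, and by (6), with probability at least $1-\delta^2$,
$$Z_w\le2\rho w+C\mathcal E+2\sqrt{h(aw+\sigma^2)}+6\tau h\le3\rho w+C'\mathcal E .$$
The last step uses $2\sqrt{haw}\le\rho w+ha/\rho$.

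Choose $w=C'\mathcal E/\rho$, so that $Z_w\le4\rho w$. If $v(J)>w$, applying this to $(w/v(J))J$ gives $\langle\Delta,J\rangle\le4\rho v(J)$. Hence $\langle\Delta,J\rangle\le4\rho v(J)+4C'\mathcal E$ for every $J$. A union bound over the two classes finishes the proof. ∎

We can now bound the excess risk of Algorithm 1 for every distribution with a finite second moment.

**Theorem 3.** *Assume A1–A2 and $F(\tau)\le u$. With probability at least $1-\delta$,*
$$\mathfrak R(\hat V)\le\mathbb E(\|x\|^2-\tau)_++C\big(\tau u+\mathcal E+(\eta-\gamma)_+\,d\,\lambda_{d+1}(\Sigma)\big).$$

*Proof.* Let $\mathfrak R_\tau(V)=\Lambda_d(\Sigma_\tau)-\langle\Sigma_\tau,\Pi_V\rangle$. The operator $\Sigma-\Sigma_\tau$ is positive and has trace $\mathbb E(\|x\|^2-\tau)_+$. It therefore suffices to bound $\mathfrak R_\tau(\hat V)$ by the remaining terms.

By the exponential Markov inequality, the probability that more than $8nu$ inliers have $\|x_i\|^2>\tau$ is at most $e^{(e-9)nu}\le\delta^6$. We exclude this event. We also exclude the failure event of Theorem 2, where $\Pi$ projects onto the first $D'$ eigenvectors of $\Sigma_\tau$. The total excluded probability is below $\delta$.

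Every point outside $H$ now has squared norm at most $\tau$. Thus $A=G+A_H-G_{\mathcal O}$, where
$$A_H=\frac1n\sum_{i\in\mathcal I\cap H}y_i\otimes y_i\preceq\frac\tau n\sum_{i\in H}\theta_i\otimes\theta_i,\qquad G_{\mathcal O}=\frac1n\sum_{i\in\mathcal O\setminus H}x_i\otimes x_i .$$
We have $\operatorname{tr}A_H\le\tau K/n$ and $\operatorname{tr}G_{\mathcal O}\le\tau m/n$. Also $rm\le nu$ and $rK\le10nu$.

*Case 1: $D\le9d$.* Put $Q=\Pi_{V'}$, $\lambda=\lambda_{D'+1}(\Sigma_\tau)$, and
$$\alpha=\langle\Sigma_\tau,\Pi Q^\perp\Pi\rangle,\qquad\beta=\langle\Sigma_\tau,\Pi^\perp Q\Pi^\perp\rangle\le D\lambda .$$
Then $\alpha-\beta=\langle\Sigma_\tau,\Pi-Q\rangle\ge0$. Since $\langle G,\Pi-Q\rangle\le0$ and $r\ge1/9$,
$$\alpha-\beta\le\langle\Delta,Q-\Pi\rangle+\operatorname{tr}A_H+\operatorname{tr}G_{\mathcal O}\le\langle\Delta,Q-\Pi\rangle+99\tau u .$$
Let $B=Q^\perp(I-\Pi/2)$. Because $\Delta$ is self-adjoint,
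$$\langle\Delta,Q-\Pi\rangle=\langle\Delta,\Pi^\perp Q\Pi^\perp\rangle-2\langle\Delta,\Pi B\rangle .$$
Here $\Pi^\perp Q\Pi^\perp\in\mathcal F_k$, $\|B\|_{\rm op}\le1$ and $\|\Sigma_\tau^{1/2}\Pi B\|_{HS}^2\le\alpha$. Theorem 2 gives
$$\alpha-\beta\le\frac\eta{12}\big(2(\alpha-\beta)+3\beta\big)+C(\mathcal E+\tau u),$$
and so $\alpha-\beta\le\eta D\lambda/2+C(\mathcal E+\tau u)$. Since $D'-d\ge\gamma D/2$,
$$\mathfrak R_\tau(\hat V)\le\mathfrak R_\tau(V')\le\alpha-\beta-(D'-d)\lambda\le\tfrac12(\eta-\gamma)D\lambda+C(\mathcal E+\tau u).$$
The claim follows from $D\lambda\le9d\,\lambda_{d+1}(\Sigma)$.

*Case 2: $D>9d$.* Both $s+1$ and $D'-d$ now exceed $4D/9>4d$. Put $Q=\Pi_{\hat V}$. By (3), there are projectors $U_1\preceq Q$ and $U_2\preceq Q^\perp$, each of rank at most $d$, with $\Lambda_d(\Sigma_\tau)\le\langle\Sigma_\tau,U_1+U_2\rangle$.

Let $U_3$ project onto a $(D'-d)$-dimensional subspace of $V'$ orthogonal to the range of $U_1$, and set $M=\frac{4d}{D'-d}U_3$. Then $M\in\mathcal F_{4d}$ and $M\preceq Q-U_1$. By Theorem 2,
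$$\mathfrak R_\tau(\hat V)\le\langle\Sigma_\tau,U_2\rangle-\langle\Sigma_\tau,M\rangle\le2\langle A,U_2\rangle-\tfrac12\langle A,M\rangle+C\mathcal E .$$
Let $\hat\lambda=\lambda_{D'}(G)$. The range of $U_2$ is orthogonal to both $V'$ and $W$, and $\lambda_{s+1}(\sum_{i\in H}\theta_i\otimes\theta_i)\le K/(s+1)$. Hence
$$\langle A,U_2\rangle\le d\hat\lambda+\frac{\tau dK}{n(s+1)}\le d\hat\lambda+23\tau u .$$
The range of $M$ lies in $V'$, so
$$\langle A,M\rangle\ge4d\hat\lambda-\frac{4d}{D'-d}\cdot\frac{\tau m}n\ge4d\hat\lambda-9\tau u .$$
The terms in $\hat\lambda$ cancel, leaving $\mathfrak R_\tau(\hat V)\le51\tau u+C\mathcal E$. ∎

### 3.4 Inference under Moment Conditions

**Corollary 1.** *Assume A1 and $\mu_q<\infty$ for some $q\in(2,\infty)$. With probability at least $1-\delta$, we have $\mathfrak R(\hat V)\le Cq\,\mu_q^{2/q}\Psi_q$.*

*Proof.* By scaling, take $\mu_q=1$. Then $\mathfrak R\le1$ always, so we may assume $h<1$. Choose $\tau=u^{-2/q}$. This gives $F(\tau)\le u$ and
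$$\mathbb E(\|x\|^2-\tau)_+\le\tau^{1-q/2}=\tau u\le(rm/n)^{1-2/q}+h^{1-2/q}.$$

Suppose first that $q\le4$ or $\gamma\le\sqrt h$. Take $a=0$, and take $\eta$ small enough that $\eta d\lambda_{d+1}(\Sigma)\le\tau u$. If $q\le4$, then $\sigma^2\le\tau^{2-q/2}=\tau^2u$, so $\sigma\sqrt h\le\tau u$. If $q>4$, then $\sigma\le1$, and $\sqrt h$ equals the sampling term of (2).

Otherwise $q>4$ and $\gamma>\sqrt h$. Take $\eta=\gamma$ and $a=a_*\wedge\tau$, where $a_*=(\gamma^2/h)^{2/q}$. If $a=\tau$, then $\sigma=0$. If not, $\sigma^2\le a_*^{2-q/2}=a_*^2h/\gamma^2$. In both cases,
$$\int_0^a\psi(t)\,dt\le\int_0^{a_*}\log\big(e+(a_*/t)^{q/2}\big)\,dt\le qa_* .$$
Thus $\mathcal E\le\tau u+(q+1)a_*h/\gamma$, and $a_*h/\gamma=h^{1-2/q}\gamma^{-(1-4/q)}$. Theorem 3 completes the proof. ∎

### 3.5 Minimax Lower Bounds

Let $\mathcal H$ be infinite-dimensional, with orthonormal basis $(e_j)$. An *instance* is a law of the data satisfying A1 with $\mu_q\le1$. The inlier laws below are symmetric, so they are centered as in [1].

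**Theorem 4.** *For all $n,m,d,D,\delta$ as in Section 2.1, every $q\in(2,\infty)$ and every possibly randomized estimator $V$, there is an instance with $\mathbb P(\mathfrak R(V)\ge c_0\Psi_q)>\delta$.*

*Proof.* It suffices to treat the two summands of (2) separately, each capped at one.

Let $S$ be a uniform $d$-element subset of $\{1,\dots,\nu\}$, and let $0<t\le1$. Let $P_S$ put mass $1-t$ at zero and mass $t/(2d)$ at each point $\pm t^{-1/q}e_j$ with $j\in S$. Then $\mu_q=1$ and
$$\mathfrak R(V)=t^{1-2/q}L_S,\qquad L_S=1-\frac1d\sum_{j\in S}\|\Pi_Ve_j\|^2\in[0,1].$$
We will use that a variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.

*Step 1: outliers.* Let $m\ge1$ and $\nu>D$, and suppose that $\theta=tn(\nu-d)/(md)<1$. Independently of $S$, draw $N$ i.i.d. points with masses proportional to $1-t$ at zero and $t/(2d)$ at each $\pm t^{-1/q}e_j$, $j\le\nu$. Independence gives $\mathbb EL_S\ge1-D/\nu$.

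Call a point bad if it is a nonzero multiple of $e_j$ for some $j\notin S$. The number of bad points is binomial with parameters $N$ and $\theta m/(n+\theta m)$. By Chebyshev's inequality, it exceeds $m$ with probability at most
$$\zeta=\frac\theta{(1-\theta)^2}\Big(\frac1m+\frac1n\Big).$$
Given $S$ and the bad indices, the other points are i.i.d. with law $P_S$. This conditional law is an instance whenever there are at most $m$ bad indices. Consequently some instance satisfies
$$\mathbb E\,\mathfrak R(V)\ge t^{1-2/q}(1-D/\nu-\zeta). \tag{7}$$
Now take $\nu=2D$ and $t=\min\{1,rm/(40n)\}$. Then $\theta\le1/20$ and $\zeta<1/8$. Some instance therefore has $\mathbb P(L_S\ge1/4)\ge1/3-\zeta>\delta$, which gives the first summand.

*Step 2: unseen directions.* From now on, set the $m$ outliers to zero. Take $\nu=d+3D$ and $t=\min\{1/2,(d\vee\ell)/(8n)\}$, and draw the inliers from $P_S$.

Let $S_0$ be the set of observed coordinates. Given the data, $S$ is uniform among the $d$-element supersets of $S_0$. On the event $E=\{|S_0|\le d/4\}$, the conditional mean of $L_S$ is thus at least $\frac34\cdot\frac23=\frac12$.

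If $d\ge\ell$, Markov's inequality gives $\mathbb P(E)\ge1/2$. Otherwise $\mathbb P(E)\ge(1-t)^n\ge\delta^{1/4}$. In both cases $\mathbb P(L_S\ge1/4)\ge\mathbb P(E)/3>\delta$. This gives the second summand if $q\le4$ or if $g:=\gamma\vee\sqrt h\ge1/16$.

*Step 3: close eigenvalues.* Let $q>4$ and $g<1/16$. Put $\rho=8g<1/2$ and $t=h/(64\rho^2)\le1$. Note that $D-d=\gamma D\le\rho d/4$.

For $\omega\in\{-1,1\}^d$, let $P_\omega$ put mass $1-t$ at zero. Let it put mass $t(1+\rho\omega_j)/(4d)$ at each of $\pm t^{-1/q}e_{2j}$, and mass $t(1-\rho\omega_j)/(4d)$ at each of $\pm t^{-1/q}e_{2j-1}$. With $z_j=\|\Pi_Ve_{2j}\|^2-\|\Pi_Ve_{2j-1}\|^2\in[-1,1]$,
$$\mathfrak R(V)\ge\frac{t^{1-2/q}}{2d}\big((1+\rho)d-D-\rho\langle\omega,z\rangle\big).$$
Outside the event $E'=\{\langle\omega,z\rangle>d/2\}$, this is at least $gt^{1-2/q}\ge h^{1-2/q}g^{-(1-4/q)}/4096$.

Let $\omega$ be uniform, and let $p_1$ be the probability of $E'$. Let $p_2$ be its probability when the data are instead drawn with $\rho$ replaced by zero and $t$ unchanged. Symmetry and Hoeffding's inequality give $p_2\le\min\{1/2,e^{-d/8}\}$.

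The symmetrized Kullback–Leibler divergence between the two joint laws of $\omega$ and the data is
$$\frac{nt\rho}2\log\frac{1+\rho}{1-\rho}\le2nt\rho^2=\frac{d+\ell}{32}.$$
If $p_1\ge1-\delta$, data processing bounds the same divergence below by
$$(p_1-p_2)\log\frac{p_1(1-p_2)}{p_2(1-p_1)}\ge\frac38\Big(\frac d8+\ell-\log\frac{16}7\Big)\ge\frac{3(d+\ell)}{64}.$$
This is a contradiction. Hence $E'$ fails with probability greater than $\delta$ for some $\omega$. ∎

### 3.6 The Exact Constant

The analysis of Algorithm 2 rests on the following inequality, which holds for any weights.

**Lemma 1.** *In any round of Algorithm 2, let $Q=\Pi_{V_t}$. Every projector $U$ of rank $d$ satisfies*
$$\sum_{i=1}^Nw_i\big(\|Uz_i\|^2-\|Qz_i\|^2+l_i\big)_+\le r\sum_{i=1}^Nw_il_i .$$

*Proof.* If $g_D=0$, every $z_i$ with $w_i>0$ lies in $V_t$, and both sides vanish. Otherwise $\sum_iw_il_i=Dg_D$, so the right side equals $dg_D$.

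The Gram matrix $\Gamma_{ik}=\sqrt{w_iw_k}\langle z_i,z_k\rangle$ has leading unit eigenvectors $f_j=(\sqrt{w_i/g_j}\,\langle z_i,v_j\rangle)_i$ for $j\le D$. Hence $\Gamma\preceq g_DI+\Gamma'$, where
$$\Gamma'=\sum_{j\le D}(g_j-g_D)f_jf_j^\top\succeq0,\qquad\Gamma'_{ii}=w_i\big(\|Qz_i\|^2-l_i\big).$$
For any index set $S$, passing to principal submatrices gives
$$\sum_{i\in S}w_i\|Uz_i\|^2\le\Lambda_d(\Gamma_{SS})\le dg_D+\sum_{i\in S}\Gamma'_{ii}.$$
Take $S$ to be the set of indices whose summand in the lemma is positive. ∎

**Theorem 5.** *Assume A1 and $\mu_q\le\mu$, and let $\sigma_0^2=\mathbb E\|x\|^4\mathbf 1\{\|x\|^2\le\tau_0\}$. Then*
$$\mathbb E\,\mathfrak R(\tilde V)\le(1+\varepsilon)\,\kappa_q(r)\,\mu^{2/q}\Big(\frac mn\Big)^{1-2/q}+\sigma_0\sqrt{\frac Dn}.$$
*Moreover, with probability at least $1-\delta$ over the data,*
$$\frac1T\sum_{t\le T}\mathfrak R(V_t)\le(1+\varepsilon)R+2\sigma_0\sqrt{\frac Dn}+\sigma_0\sqrt{\frac{8\ell}n}+\frac{6\tau_0\ell}n .$$

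*Proof.* For $\pi\in[0,1]$ and $a\ge0$, the definition of $\kappa_q$ and the weighted AM–GM inequality give
$$\pi\Big(1-\frac\pi r\Big)_+a\le R\Big(\frac{\pi a^p}\mu\Big)^{1/p}\Big(\frac{(1-\pi)n}m\Big)^{1-1/p}\le c\pi a^p+b(1-\pi).$$
Since $1-w_i=(1-\pi_i/r)_+$ and $rw_i\le\pi_i$, it follows that in every round
$$rw_il_i\le b-\pi_i\phi_i. \tag{8}$$

Let $U$ project onto the first $d$ eigenvectors of $\Sigma$, and define $f_M(z)=\langle z,(U-M)z\rangle-c\|z\|^q$. Fix a round, let $Q=\Pi_{V_t}$, and put $\alpha_i=\|Uz_i\|^2-\|Qz_i\|^2+l_i$. As $l_i\le\|Qz_i\|^2$, we have $\alpha_i\le a_i$. Therefore $\alpha_i\le(1-w_i)a_i+w_i(\alpha_i)_+$. Lemma 1 and (8) yield
$$\sum_{i\in\mathcal I}f_Q(z_i)\le\sum_{i\in\mathcal I}(\phi_i-b)+r\sum_{i=1}^Nw_il_i\le bm+\sum_{i=1}^N\big(\mathbf 1\{i\in\mathcal I\}-\pi_i\big)\phi_i. \tag{9}$$

We have $|\phi_i|\le B_0$, because $0\le l_i\le a_i$ and $ca_i^p\le a_i\le\tau_0$. Let $\pi_i'$ be the updated value of $\pi_i$. For $\iota\in\{0,1\}$, projection onto $[0,1]$ does not increase the distance to $\iota$, so
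$$(\iota-\pi_i)\phi_i\le\frac{B_0\sqrt T}2\big((\iota-\pi_i)^2-(\iota-\pi_i')^2\big)+\frac{B_0}{2\sqrt T}.$$
The sum of the right side over all rounds is at most $B_0\sqrt T$. Averaging (9), with $\bar M=\frac1T\sum_t\Pi_{V_t}\in\mathcal F_D$, we obtain
$$P_nf_{\bar M}\le\frac{bm}n+\frac{NB_0}{n\sqrt T}\le\frac{bm}n+\varepsilon R .$$
Here and below, $f_M$ is evaluated at $z=x\mathbf 1\{\|x\|^2\le\tau_0\}$.

When $\|x\|^2>\tau_0$, we have $\|x\|^2\le c\|x\|^q$. Consequently
$$\frac1T\sum_t\mathfrak R(V_t)=\langle\Sigma,U-\bar M\rangle\le c\mu+Pf_{\bar M}\le(1+\varepsilon)R+\sup_{M\in\mathcal F_D}(P-P_n)f_M .$$
The part of $(P-P_n)f_M$ that does not involve $M$ has mean zero. The supremum therefore has expectation at most
$$\sqrt D\,\mathbb E\|(P_n-P)(z\otimes z)\|_{HS}\le\sigma_0\sqrt{D/n},$$
which proves the first claim. The second follows from (5), since $|f_M(z)|\le2\|z\|^2\le2\tau_0$. ∎

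Let $\mathcal M_q$ be the infimum, over possibly randomized estimators, of the supremum of $\mathbb E\,\mathfrak R$ over the instances of Section 3.5.

**Corollary 2.** *Let $2<q\le4$ and $125<m\le n$, and let $\pi^*$ attain $\kappa_q(r)$. Put $\chi=1$ if $d/\pi^*$ is an integer, and $\chi=D/(D+1)$ otherwise. Then*
$$\chi\,(1-5m^{-1/3})\le\frac{\mathcal M_q}{\kappa_q(r)\,(m/n)^{1-2/q}}\le1+C_q\sqrt{\frac D{rm}} .$$
*In the setting of [1], where $q=4$ and $D=d$,*
$$\frac{1-5m^{-1/3}}2\sqrt{\frac mn}\ \le\ \mathcal M_4\ \le\ \frac12\sqrt{\frac mn}+\sqrt{\frac dn}.$$

*Proof.* For the upper bounds, apply Theorem 5 with $\mu=1$ and let $\varepsilon\to0$. We have $\sigma_0^2\le\tau_0^{2-p}=R\tau_0/p\le C_qR^2n/(rm)$, and $\sigma_0\le1$ when $q=4$.

For the lower bound, the first-order condition gives $\pi^*=(1-2/q)(r-\pi^*)/(1-\pi^*)\le r/2$. Thus $d/\pi^*\ge2D$, and $\nu=\lceil d/\pi^*\rceil$ satisfies
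$$1-\frac D\nu\ge1-\frac{\pi^*}r\ge\frac12,\qquad1\ge\frac d{\nu-d}\ge\chi\,\frac{\pi^*}{1-\pi^*}.$$
Apply (7) with $\theta=1-m^{-1/3}$ and $t=\theta md/(n(\nu-d))\le1$. Then $\zeta\le2m^{-1/3}$, so the ratio is at least $\chi\theta(1-2\zeta)\ge\chi(1-5m^{-1/3})$. For $q=4$ and $r=1$, we have $\pi^*=1/2$ and hence $\chi=1$. ∎

**Remark: Cost of Robustness.** Under a fourth moment, the minimax rate is
$$\sqrt{\mu_4}\,\min\left\{1,\sqrt{\frac{d+\log(1/\delta)+md/D}n}\right\}.$$
For fixed $\delta$, it vanishes exactly when $d=o(n)$ and $m=o(nD/d)$. For example, take $d=1$, $D\asymp\sqrt n$ and $m=10n$. The excess risk is then $O(n^{-1/4})$, although more than ninety percent of the data are outliers.

**Remark: Comparison with Replacement Contamination.** The gain $d/D$ uses the fact that, as in [1], outliers are added to an intact sample. In [2, 5, 6, 7] the adversary may inspect the sample and replace $m$ points. Let $P$ put total mass $t=m/(2N)$ on $\pm t^{-1/q}e_j$, for an unknown $j\le2D$, and the rest at zero. With probability at least $1/2$, that adversary can erase every nonzero point. The minimax risk in that model is therefore at least of order $(m/N)^{1-2/q}$ for every $D$.

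## 4 Conclusion

In the model of [1], the minimax cost of $m$ outliers at rank $d$ is asymptotically $\frac12\sqrt{\mu_4m/n}$ whenever $d\ll m\le n$. With $D$ components and $q$ moments, the minimax rate is (2). Both are attained in polynomial time.

The exact constant concerns randomized estimators that are given a moment bound, whereas Algorithm 1 needs neither randomness nor such a bound. We have not determined the best constant for deterministic estimators, or the best constants in the terms involving $d$ and $\log(1/\delta)$.

## References

[1] D. Paul, S. Chakraborty and S. Das. Robust principal component analysis: a median of means approach. arXiv:2102.03403, 2021.

[2] R. I. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

[3] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

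[4] G. Lecué and L. Neirac. Learning with a linear loss function. arXiv:2310.17293, 2023.

[5] P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.

[6] R. I. Oliveira, Z. F. Rico and P. Thompson. Robust dimension-free estimation of simple random tensors. arXiv:2609.00675, 2026.

[7] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia and K. Tian. Black-box $k$-to-1-PCA reductions: theory and applications. *COLT*, 2024.

[8] G. Blanchard, O. Bousquet and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 2007.

[9] M. Reiß and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 2020. arXiv:1609.03779.

[10] A. El Hanchi, M. A. Erdogdu and C. J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

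[11] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940, 2017.

[12] A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

[13] A. Deshpande and R. Pratap. Subspace approximation with outliers. arXiv:2006.16573, 2020.

[14] N. Locantore, J. S. Marron, D. G. Simpson, N. Tripoli, J. T. Zhang and K. L. Cohen. Robust principal component analysis for functional data. *Test*, 1999.

[15] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

[16] S. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

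[18] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[19] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

[20] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

[21] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[23] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.
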